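# Which Quantile Levels Reveal Influence? Optimal Panel Lengths for Two-way Grouped Network Autoregression with Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-way grouped network quantile (TGNQ) autoregression, the influence group of a node is visible only through its followers, each of whom averages over about $d$ of the $N$ nodes. We ask how the number of periods needed to recover these groups depends on the quantile levels at which the model holds. We consider bounded, conditionally independent responses whose densities behave like the distance to the end of the support raised to the power $\alpha-1$, where $1\le\alpha<2$. The groups are separated and of comparable size. The network has degrees of order $d$, with $d$ and $N/d$ at least polylogarithmic, and satisfies a spectral condition met by stochastic block models. If the model holds at all levels in $[\tau_0,1-\tau_0]$, we show that the minimax panel length for exact recovery is of order
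$$d^{\alpha/2}+\tau_0^{2/\alpha-1}\,d\log N .$$
A fixed range of levels therefore costs $d\log N$ periods, whereas the full quantile process costs only $\sqrt d$ when $\alpha=1$. Given the constants in the assumptions, the rate is attained in polynomial time by quantile regressions at successively more extreme levels.

*Keywords:* Exact recovery, Extremal quantile regression, Minimax lower bound, Network autoregression, Two-way group structure.

## 1 Introduction

Quantile autoregression (Koenker and Xiao, 2006) lets the dynamics of a time series differ between the center and the tails of its conditional distribution. Zhu et al. (2019) carried this idea to series observed on a network. Latent groups offer a parsimonious way to allow for heterogeneous units. They have been used for quantile panel regression by Zhang et al. (2019), and for network autoregression in the mean by Zhu et al. (2025) and Andreou et al. (2027).

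Liu et al. (2024) combine these strands in the TGNQ model. Each node has a row membership, describing its susceptibility, and a column membership, describing its influence. Both are shared across quantile levels. The column memberships are harder to learn, because a node enters each follower's equation with a weight of about $1/d$. The signal strength $q_j=\sum_iw_{ij}^2$ of Liu et al. is then of order $1/d$, and their column error bound would vanish only when $T\gg d^2\log N$. Formally, their Assumption 6 requires a positive fraction of nodes to have bounded out-degree, as does the exact recovery theorem of Zhu et al. (2025). Both theories concern global minimizers of nonconvex losses.

The quantile levels in the TGNQ model are chosen in advance, and the existing rates do not distinguish one choice from another. The simulations of Liu et al. suggest that the choice matters. In the first block of their Table 1, the oracle errors for the network effects at levels $0.1,0.3,0.5,0.7,0.9$ are $5.0,6.4,6.4,5.6,3.7$, in units of $10^{-2}$. The outermost levels do best. Since memberships are shared across levels, they may be learned wherever they are easiest to see. *How far into the tail should one go to find the influential nodes, and how much can be gained?*

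Extreme observations are known to be unusually informative when a density ends abruptly; see Ibragimov and Has'minskii (1981), Smith (1994) and Chernozhukov (2005), and Feigin and Resnick (1994) for autoregression. These results are for fixed dimension. Yi and Neykov (2024) give finite-sample and high-dimensional bounds for Chebyshev estimators with uniform noise and independent design. We use the same source of information. Our difficulty is that $N$ unknown labels overlap in the followers' equations, so errors in some labels blur the endpoint that should reveal the others.

This work answers the question for bounded, conditionally independent responses with endpoint exponent $\alpha\in[1,2)$, separated groups, and expanding networks with comparable degrees. We determine the optimal panel length up to constants for every range of levels $[\tau_0,1-\tau_0]$. The optimal procedure consists of linear programs. It halves a bound on the number of wrong labels in each round, and lowers the quantile level as the endpoint comes into focus. When the model holds at all levels, no logarithmic factor separates useless from perfect recovery: in the worst case, $T\ll d^{\alpha/2}$ periods give no improvement on guessing, while $T\gg d^{\alpha/2}$ periods reveal every membership. Thus the panel can be far shorter than the number of nodes that one user follows.

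Section 2 describes the model and the algorithm. Section 3 gives the conditions and the matching bounds, and Section 4 concludes. The proofs are in the two appendices.

## 2 Membership Recovery at Decreasing Quantile Levels

### 2.1 Model and Notation

Let $a_{ij}=1$ if node $i$ follows node $j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$. Put $n_i=\sum_ja_{ij}$ and $w_{ij}=a_{ij}/n_i$. We observe the network, responses $\mathbf y_t=(Y_{1t},\dots,Y_{Nt})^\top$ for $0\le t\le T$, and covariates $\mathbf x_{it}\in\mathbb R^p$, where $p\ge0$.

Let the $U_{it}$ be i.i.d. uniform on $(0,1)$ and the $\mathbf x_{it}$ be i.i.d. These two arrays and $\mathbf y_0$ are mutually independent. Let $\mathcal F_t$ be generated by $\mathbf y_0$, the $U_{it'}$ with $t'\le t$, and the $\mathbf x_{it'}$ with $t'\le t+1$. The responses satisfy
$$Y_{it}=Q_{it}(U_{it}),\tag{2.1}$$
where the conditional quantile function $Q_{it}$ is $\mathcal F_{t-1}$-measurable.

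For some $\tau_0\in[0,1/2]$, which may depend on $N$, the TGNQ specification is
$$Q_{it}(\tau)=\sum_{j=1}^N\theta_{g_ih_j}(\tau)w_{ij}Y_{j,t-1}+\mathbf z_{it}^\top\eta_{g_i}(\tau),\qquad \tau\in[\tau_0,1-\tau_0].\tag{2.2}$$
Here $\mathbf z_{it}=(1,Y_{i,t-1},\mathbf x_{it}^\top)^\top$ and $\eta_g=(\mu_g,\nu_g,\gamma_g^\top)^\top$. The row memberships $g_i\in[G]$, the column memberships $h_j\in[H]$ and all coefficients are unknown. The numbers $G$, $H$ and $p$ are fixed.

The parameter $\tau_0$ records how far into the tails the linear specification is trusted. With $\tau_0=0$ we obtain the random-coefficient form in equation (5.1) of Liu et al. (2024). *Exact recovery* means that all memberships are correct up to a relabeling of the groups.

### 2.2 Model Estimation

The algorithm uses $H$, $\tau_0$, and the quantities $\alpha,C_0,\delta,d$ of Section 3.1. For an integer $1\le s\le N$, define
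$$k_s=1+\frac{sd}{N},\qquad r_s=\frac{\sqrt{k_s}}{d},\qquad \tau(s)=\max\{\tau_0,r_s^{\alpha}\}.\tag{2.3}$$
To interpret this schedule, suppose that $s$ column labels are wrong. An affected node typically follows about $k_s$ of the mislabeled nodes, so its fitted quantile fluctuates by about $r_s$. The quantile at distance $r_s$ from the endpoint has a level of order $r_s^\alpha$.

Given a set $\mathcal R$ of nodes from one row group, we assign a free coefficient $b_j$ to every column and use the convex loss
$$\mathcal L_\tau(b,\eta)=\sum_{i\in\mathcal R}\sum_{t=1}^T\rho_\tau\Big(Y_{it}-\sum_jw_{ij}b_jY_{j,t-1}-\mathbf z_{it}^\top\eta\Big),$$
where $\rho_\tau(v)=v(\tau-\mathbf 1\{v<0\})$. In every minimization, all coordinates of $(b,\eta)$ are restricted to $[-C_0,C_0]$.

To *cluster* a vector $b$, choose $H$ centers among its coordinates so as to maximize the number of coordinates within $\delta/5$ of a center. Then label each $j$ by the center nearest to $b_j$.

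> **Algorithm 1: The Descending-Level Algorithm**
>
> **Step I** (Row memberships). For each $i$, minimize $\mathcal L_{1/2}$ with $\mathcal R=\{i\}$. Join two nodes if their estimates of $(\nu,\gamma)$ are within $\delta/2$. The connected components are the estimated row groups. From now on, let $\mathcal R$ be the component containing node 1.
>
> **Step II** (Initialization). Let $s$ be the largest power of two not exceeding $N/(2C_0)$. Minimize $\mathcal L_{\tau(s)}$ and cluster the resulting $b$ to obtain labels $\hat h_j$.
>
> **Step III** (Descent). While $s>1$, replace $s$ by $s/2$ and minimize $\mathcal L_{\tau(s)}(b,\eta)$ subject to
> $$\sum_j|b_j-\vartheta_{\hat h_j}|\le4C_0s\quad\text{for some }\vartheta\in[-C_0,C_0]^H .$$
> Cluster the resulting $b$ to update the labels $\hat h_j$.

The algorithm solves $N+O(\log N)$ linear programs of polynomial size. Each clustering takes polynomial time, even by enumeration.

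## 3 Theoretical Properties

### 3.1 Technical Conditions

Fix $\alpha\in[1,2)$, $C_0\ge1$ and $\delta\in(0,1]$.

**Assumption 1** (Conditional Distribution). We have $|Y_{it}|\le C_0$, $\|\mathbf x_{it}\|\le C_0$ and $\operatorname{cov}(\mathbf x_{it})\succeq C_0^{-1}\mathbf I_p$. Each $Q_{it}$ is absolutely continuous on $[0,1]$, and for almost every $u$,
$$C_0^{-1}\le Q_{it}'(u)\,\{\min(u,1-u)\}^{1-1/\alpha}\le C_0 .$$

**Assumption 2** (Parameters and Groups). All coefficients in (2.2) lie in $[-C_0,C_0]$. In addition:

(a) The vectors $(\nu_g(1/2),\gamma_g(1/2)^\top)$, $g\in[G]$, are at least $\delta$ apart.

(b) $|\theta_{gh}(\tau)-\theta_{gh'}(\tau)|\ge\delta$ for all $g$, all $h\ne h'$ and all $\tau\in[\tau_0,1/2]$.

(c) Each column group has at least $N/C_0$ members.

**Assumption 3** (Network Structure).

(a) All out-degrees lie in $[d/C_0,C_0d]$, and all in-degrees are at most $C_0d$.

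(b) Each row group contains a set $I$ in which every node of the network has at least $d/C_0$ followers, and for which
$$\sum_{j=1}^N\Big(\sum_{i\in I}a_{ij}v_i\Big)^2\le C_0^2\,d\sum_{i\in I}v_i^2\qquad\text{whenever }\sum_{i\in I}v_i=0 .$$

(c) $\ell_N\le d\le N/\ell_N$, where $\ell_N=(\log N)^{2/(2-\alpha)}$.

Assumption 1 says that the density at distance $v$ from the nearer endpoint is of order $v^{\alpha-1}$. The case $\alpha=1$ is natural in the random-coefficient model. For example, take nonnegative, nondecreasing Lipschitz coefficient functions with $\mu_g'$ bounded away from zero and $\sup\theta+\sup\nu<1$. With bounded nonnegative covariates and initial values, the responses are bounded and $Q_{it}'$ is bounded above and below.

Parts (a) and (b) of Assumption 3 hold with probability tending to one in a stochastic block model with a fixed number of blocks, all edge probabilities of order $d/N$, $d$ as in part (c), and fixed row groups of size proportional to $N$. To see this, take $I$ to be the largest intersection of the row group with a block. The degree bounds follow from Chernoff's inequality. Apart from the zero diagonal, the expected rows indexed by $I$ are identical. Finally, an independent-edge graph with edge probabilities $O(d/N)$ and $d\ge\log N$ has $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt d)$ with probability tending to one (Lei and Rinaldo, 2015, Theorem 5.2). For directed graphs, apply that result to the bipartite representation.

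These conditions neither contain nor are contained in those of Liu et al. (2024). They allow unbounded responses, vanishing group gaps and dependent innovations. We allow all degrees to diverge and the density to be nonsmooth at its endpoints, and we need neither stationarity nor mixing.

Below, $c$ and $C$ denote positive constants depending only on $(\alpha,C_0,\delta,G,H,p)$, and $N$ is assumed to exceed such a constant. Define
$$T^*=d^{\alpha/2}+\tau_0^{2/\alpha-1}\,d\log N .\tag{3.1}$$

### 3.2 Membership Estimation Consistency

**Theorem 1.** *Suppose that (2.1), (2.2) and Assumptions 1–3 hold, and that $T\ge CT^*$. Then Algorithm 1 recovers the row and column memberships exactly with probability at least $1-\exp(-cT/T^*)$.*

The proof is given in Appendix A. Every round uses the same data, because the guarantee for a round is uniform over its feasible set. On the event of exact recovery, refitting (2.2) at any level gives the oracle estimator that knows the memberships. The tail can therefore be used for classification even when only central quantiles are of substantive interest.

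### 3.3 Optimality of the Panel Length

Fix a network and row memberships satisfying Assumption 3. Let $\mathcal P(\tau_0)$ be the class of all models with this network and these row memberships that satisfy (2.1), (2.2) and Assumptions 1–2. For an estimator of the column memberships, let
$$\hat\varrho=\min_{\pi}N^{-1}\#\{j:\pi(\hat h_j)\ne h_j\},$$
where $\pi$ ranges over the permutations of $[H]$.

**Theorem 2.** *Let $H\ge2$. Let $C_0$ be sufficiently large in terms of $(\alpha,H,p)$, and $\delta$ sufficiently small in terms of $(\alpha,C_0,G,H)$. Then the following hold for every $\tau_0\in[0,1/2]$ and every estimator.*

*(a)* $\displaystyle\sup_{\mathcal P(\tau_0)}\mathbb E\hat\varrho\ge1-\frac1H-C\Big(\frac{T}{d^{\alpha/2}}\Big)^{1/2}$.

*(b) If $T\le cT^*$, then $\displaystyle\sup_{\mathcal P(\tau_0)}P(\hat\varrho>0)\ge\frac13$.*

*Both bounds remain true when the coefficients and row memberships are known.*

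The proof is given in Appendix B. The two terms in (3.1) come from different obstructions. Changing a constant fraction of the labels perturbs every equation by about $d^{-1/2}$, which gives the first term. Changing one label perturbs about $d$ equations by $1/d$. This change can be concealed at the endpoints if the model is not imposed beyond level $\tau_0$, which gives the second term.

The following consequence is immediate from the two theorems.

**Corollary 1.** *Under the conditions of Theorem 2, let $N\to\infty$.*

*(a) If $\tau_0>0$ is fixed, the minimax panel length for exact recovery is of order $d\log N$.*

*(b) If $\tau_0\le(d\ell_N)^{-\alpha/2}$, it is of order $d^{\alpha/2}$. For $T\ll d^{\alpha/2}$, every estimator has worst-case expected error at least $1-1/H-o(1)$. For $T\gg d^{\alpha/2}$, Algorithm 1 makes no errors with probability tending to one.*

For $\alpha=1$, the required length falls in proportion to $\tau_0$ until $\tau_0$ reaches $1/(\sqrt d\log N)$, and then stays at $\sqrt d$. The lower bound in part (a) applies to any procedure that must work whenever the model holds on a fixed grid, such as $\{0.1,0.3,0.5,0.7,0.9\}$.

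**Remark 1.** Some restriction on the response distribution is necessary for this gain. Replace the noise in the location model of Appendix B.1 by standard Gaussian noise. The model then holds at every level, and $\mathbb EY_{jt}^2\le C$. Changing one label gives a Kullback–Leibler divergence of at most $CT\sum_iw_{ij}^2\le CT/d$. By Fano's inequality, $cd\log N$ periods are again necessary.

## 4 Conclusion

For bounded responses with endpoint exponent below two, the range of quantile levels changes the order of the panel length needed to identify influence groups. Under Assumptions 1–3, that order is (3.1), and linear programming attains it. The algorithm requires $\alpha$ and the constants in the assumptions, and we have not studied its numerical performance. Choosing the levels from the data, allowing strongly unequal degrees, and allowing dependent innovations remain open.

## Appendix A: Proof of Theorem 1

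### A.1 Preliminaries

For $\tau\in(0,1/2]$, put
$$\sigma=\tau^{1/\alpha},\qquad f=\tau/\sigma\le1,\qquad e_{it}=Y_{it}-Q_{it}(\tau),\qquad\psi_{it}=\tau-\mathbf 1\{e_{it}<0\}.$$
Given $\mathcal F_{t-1}$, the $e_{it}$ are independent over $i$, and $\psi_{it}$ has mean zero and variance at most $\tau$.

Apply Assumption 1 on the intervals $[0,\tau]$, $[\tau/2,3\tau/2]$ and $[\tau,3/4]$. For some $c_0\in(0,1]$, conditionally on $\mathcal F_{t-1}$,
$$\begin{gathered}e_{it}\ge-C\sigma,\qquad e_{it}\text{ has density in }[cf,Cf]\text{ on }[-c_0\sigma,c_0\sigma],\\ P(0<e_{it}<v)\ge c\min(fv,1)\quad\text{for }v>0.\end{gathered}\tag{A.1}$$
We use the identity of Knight (1998) in the form
$$\rho_\tau(e-D)-\rho_\tau(e)=-\psi D+R(e,D),\qquad R(e,D)=(\operatorname{sgn}(e)D-|e|)_+,\tag{A.2}$$
valid for $e\ne0$. For $\mathcal F_{t-1}$-measurable $D$, (A.1) gives
$$\mathbb E\{R(e_{it},D)\mid\mathcal F_{t-1}\}\ge cf\min(|D|,\sigma)^2.\tag{A.3}$$
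Finally, for $t\ge2$ and given $\mathcal F_{t-2}$, the variables $Y_{j,t-1}$ and $\mathbf x_{it}$, $i,j\in[N]$, are all independent. Each $Y_{j,t-1}$ has conditional variance at least $c$, since $Q'_{j,t-1}\ge C_0^{-1}$.

### A.2 Row Memberships

**Lemma 1.** *If $T\ge C\log N$, Step I recovers the row groups with probability at least $1-e^{-cT}$.*

*Proof.* Fix $i$ and take $\tau=1/2$. Let $\chi_t=(\mathbf y_{t-1}^\top,\mathbf z_{it}^\top)^\top$. The fitted median of any candidate differs from the true median by $\chi_t^\top v$ for some $v$ with $\|v\|_1\le C$.

Let $X_t(v)$ be the excess loss at time $t$, and put $\bar X_t(v)=\mathbb E\{X_t(v)\mid\mathcal F_{t-2}\}$ for $t\ge2$. Since $\chi_t^\top v$ is bounded, (A.3) gives
$$\bar X_t(v)\ge c\operatorname{var}(\chi_t^\top v\mid\mathcal F_{t-2}).$$
Because $w_{ii}=0$, this is at least a constant $c_1>0$ whenever the candidate's error in $(\nu,\gamma)$ is at least $\delta/4$.

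For fixed $v$, Azuma's inequality, applied separately to even and odd times, gives
$$P\Big(\Big|\sum_{t\ge2}\{X_t(v)-\bar X_t(v)\}\Big|>c_1T/4\Big)\le4e^{-cT}.$$
We make this uniform by Maurey's sampling argument (Pisier, 1981). Let $\tilde v$ be the average of $m$ independent random vertices of the $\ell_1$-ball, each with mean $v$. Then $\mathbb E|\chi^\top(\tilde v-v)|\le C/\sqrt m$ whenever $\|\chi\|_\infty\le C_0$. The check loss is 1-Lipschitz, so replacing $v$ by $\tilde v$ changes each of $X_t$ and $\bar X_t$ by at most $C/\sqrt m$ on average.

Choose a large constant $m$, and take a union bound over $i$ and the at most $\{2(N+p+2)\}^m$ values of $\tilde v$. With probability at least $1-e^{-cT}$, the displayed deviation is at most $c_1T/2$ for all $i$ and $v$. The term $t=1$ is bounded. Hence every candidate with error at least $\delta/4$ has positive excess loss, and all nodewise estimates have error below $\delta/4$. The claim follows from Assumption 2(a). ∎

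### A.3 One Round of the Algorithm

Let $\mathcal R$ be the true row group of node 1, with label $g$. Fix an integer $s\in[1,N]$ and write $k=k_s$, $r=r_s$ and $\tau=\tau(s)$. The true coefficients are $b_j^0=\theta_{gh_j}(\tau)$ and $\eta^0=\eta_g(\tau)$. Set
$$C_1=8C_0^2,\qquad\omega=T/T^*,\qquad L=\log(eN/s).$$
Let $\mathcal K_s$ be the set of $(b,\eta)\in[-C_0,C_0]^{N+p+2}$ such that $\sum_j|b_j-\vartheta_{h_j}|\le C_1s$ for some $\vartheta\in[-C_0,C_0]^H$.

**Proposition 1.** *If $\omega\ge C$, then with probability at least $1-e^{-c\omega L}$, every $(b,\eta)\in\mathcal K_s$ with*
$$\#\{j:|b_j-b_j^0|>\delta/10\}\ge s$$
*satisfies $\mathcal L_\tau(b,\eta)>\mathcal L_\tau(b^0,\eta^0)$.*

We first record the consequences of the sample size. Note that $\sigma=\max(\tau_0^{1/\alpha},r)\ge r\ge1/d$. Define
$$\Gamma=\frac{fTs}{d},\qquad\Lambda=\frac{fT}{d\sigma}=\frac{T}{d\sigma^{2-\alpha}}.$$
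Assumption 3(c) gives $d^{\alpha-1}\log N\le d^{\alpha/2}$ and $(d/N)^{1-\alpha/2}\le1/\log N$. Since $r^2=d^{-2}+s/(Nd)$,
$$d\sigma^{2-\alpha}\le d\tau_0^{2/\alpha-1}+d^{\alpha-1}+d^{\alpha/2}(s/N)^{1-\alpha/2}\le T^*\Big\{\frac1{\log N}+(s/N)^{1-\alpha/2}\Big\}.$$
Together with $f\ge d^{1-\alpha}$, this yields
$$\Lambda\ge c\omega L,\qquad\Lambda\max(1,s/d)\ge c\omega\log N,\qquad fT\ge\omega\log N.\tag{A.4}$$

Next, parametrize $\mathcal K_s$ by $u_j=b_j-\vartheta_{h_j}$ and $\xi=(\vartheta-\theta_{g\cdot}(\tau),\eta-\eta^0)$. These lie in
$$\mathcal U=\{u:\|u\|_1\le C_1s,\ \|u\|_\infty\le2C_0\},\qquad\Xi=[-2C_0,2C_0]^{H+p+2}.$$
Then $b_j-b_j^0=u_j+\xi_{h_j}$. The error in the fitted quantile is $D_{it}=D_{it}^u+D_{it}^\xi$, where
$$D_{it}^u=\sum_jw_{ij}u_jY_{j,t-1},\qquad D_{it}^\xi=\sum_jw_{ij}\xi_{h_j}Y_{j,t-1}+\mathbf z_{it}^\top(\eta-\eta^0).$$
The term $D_{it}^\xi$ is linear in $\xi$, with bounded coefficients. For an array $D$, write
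$$\mathcal E(D)=\sum_{i,t}\{\rho_\tau(e_{it}-D_{it})-\rho_\tau(e_{it})\}.$$
Here and below, sums over $(i,t)$ run over $\mathcal R\times[T]$.

The first lemma controls the terms that can lower the loss.

**Lemma 2.** *Fix $\epsilon\in(0,c_0]$, and let $\omega$ be sufficiently large in terms of $\epsilon$. Each statement below holds with probability at least $1-e^{-c_\epsilon\omega L}$, where $c_\epsilon>0$. The constants $C$ do not depend on $\epsilon$.*

*(a) For a given $v\in[\epsilon/d,c_0\sigma]$, the counts $B_j(v)=\sum_{i,t}a_{ij}\mathbf 1\{|e_{it}|\le v\}$ satisfy $\max_jB_j(v)\le CfvdT$.*

*(b) $\sup_{u\in\mathcal U}\big|\sum_{i,t}\psi_{it}D_{it}^u\big|\le C\epsilon\Gamma$.*

*(c) $\inf_{\xi\in\Xi}\mathcal E(D^\xi)\ge-C\epsilon^2\Gamma/\min(s,d)$.*

*Proof.* (a) By (A.1) and successive conditioning, $\mathbb Ee^{B_j(v)}\le e^{CfvdT}$. Apply Markov's inequality and a union bound over $j$, noting that $fvdT\ge\epsilon\omega\log N$ by (A.4).

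(b) The sum equals $\sum_ju_j\Psi_j$, where $\Psi_j=\sum_{i,t}\psi_{it}w_{ij}Y_{j,t-1}$. For $|\lambda|\le d/C_0^2$, successive conditioning gives
$$\mathbb Ee^{\lambda\Psi_j}\le\exp(C\lambda^2\tau T/d).$$
Take $v=\epsilon fT/d$ and $\lambda=c\epsilon/\sigma$ with $c$ small. Then $\lambda v=c\epsilon^2\Lambda$, and the exponent above is at most $\lambda v/2$. Hence $\mathbb E(|\Psi_j|-v)_+\le2\lambda^{-1}e^{-\lambda v/2}$. By Markov's inequality and (A.4),
$$P\Big(\sum_j(|\Psi_j|-v)_+>sv\Big)\le\frac{2N}{s\lambda v}e^{-\lambda v/2}\le e^{-c_\epsilon\omega L}.$$
Outside this event, $|\sum_ju_j\Psi_j|\le v\|u\|_1+sv\|u\|_\infty\le C\epsilon\Gamma$.

(c) Condition on $\mathcal F_{t-1}$ and drop the subscripts. For $D=D^\xi_{it}$, which is bounded, the excess loss is
$$X=-\tau D+V,\qquad V=(D-e)_+-(-e)_+.$$
We claim that $\mathbb Ee^{-\lambda X/\sigma}\le1$ for a sufficiently small constant $\lambda>0$.

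Suppose first that $D\ge0$, and put $y=\lambda D/\sigma$. Then $V\ge0$ always, $V=D$ when $e<0$, and $V\ge D/2$ when $0<e<D/2$. Using $\log v\le v-1$, (A.1) and $fD=\tau y/\lambda$, we obtain
$$\log\mathbb Ee^{-\lambda X/\sigma}\le\tau(y-1+e^{-y})-cfD(1-e^{-y/2})\le\tau y\min(y,1)(1-c/\lambda)\le0.$$

Suppose next that $D<0$, and put $m=\min(|D|,\sigma)$. Then $|V|\le Cm\mathbf 1\{e<0\}$ by (A.1), and $\mathbb EX\ge cfm^2$ by (A.3). Since $e^v\le1+v+v^2$ for $v\le1$,
$$\log\mathbb Ee^{-\lambda X/\sigma}\le-\frac{\lambda\,\mathbb EX}{\sigma}+\frac{\lambda^2\,\mathbb EV^2}{\sigma^2}\le(-c\lambda+C\lambda^2)\frac{\tau m^2}{\sigma^2}\le0.$$
This proves the claim.

By successive conditioning, $P\{\mathcal E(D^\xi)\le-\sigma v/\lambda\}\le e^{-v}$ for each fixed $\xi$. Take $v=\epsilon^2\Lambda\max(1,s/d)$, which is at least $c\epsilon^2\omega\log N$ by (A.4). Apply a union bound over a net of $\Xi$ with mesh $1/(N^2T)$. The logarithm of its size is at most $C\log(N\omega)$, and the approximation error in $\mathcal E$ is at most $C/N\le C\sigma v$. Finally, $\sigma v=\epsilon^2\Gamma/\min(s,d)$. ∎

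The next two lemmas show that many wrong coefficients raise the loss. They follow the small-ball strategy of Mendelson (2015), which counts observations with a sizable prediction error.

**Lemma 3.** *There is a constant $\kappa\in(0,c_0]$ with the following property. Let $\Delta\in\mathbb R^N$ and $\zeta\in\mathbb R^{p+2}$ be nonrandom. Suppose that $\|\Delta\|_\infty\le4C_0+1$ and that $|\Delta_j|\ge\delta/20$ for at least $s$ indices. Put $D_{it}=\sum_jw_{ij}\Delta_jY_{j,t-1}+\mathbf z_{it}^\top\zeta$. Then, for $t\ge2$,*
$$P\big(\#\{i\in\mathcal R:|D_{it}|\ge4\kappa r\}\ge csd/k\ \big|\ \mathcal F_{t-2}\big)\ge1-e^{-cs}.$$

*Proof.* Let $I\subset\mathcal R$ be the set in Assumption 3(b). Counting edges shows that $|I|\ge N/C_0^2$.

*Step 1: separating rows from columns.* Choose $s$ indices with $|\Delta_j|\ge\delta/20$, and retain each independently with probability $1/2$ to form a set $S$. Put $J=I\setminus S$. There are no loops, so an edge from $I$ to a chosen index runs from $J$ to $S$ with probability at least $1/4$. We may therefore fix $S$ so that at least $sd/(4C_0)$ edges run from $J$ to $S$.

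We have $n:=|J|\ge cN$. This is immediate if $s\le|I|/2$, and otherwise it follows from the edge count and the out-degree bound.

Condition on $\mathcal F_{t-2}$, on the covariates at time $t$, and on $U_{j,t-1}$ for $j\notin S$. For $i\in J$, the variable $X_i=n_iD_{it}$ now equals $\sum_{j\in S}a_{ij}\Delta_jY_{j,t-1}$ plus a constant.

*Step 2: many pairs of rows differ.* Let $m_i=\sum_{j\in S}a_{ij}$ and $m_{ii'}=\sum_{j\in S}|a_{ij}-a_{i'j}|$. By Assumption 3(b) and duality, the vector $(m_i)_{i\in I}$ has squared norm at most $C_0^2ds$ after centering. Its sum is at most $C_0ds$. Hence $\sum_{i\in I}m_i^2\le Csdk$.

Let $d_j=\sum_{i\in J}a_{ij}$, so that $d_j\le C_0d\le n/2$. Summing over ordered pairs in $J$,
$$\sum_{i,i'}m_{ii'}=2\sum_{j\in S}d_j(n-d_j)\ge cnsd,\qquad\sum_{i,i'}m_{ii'}^2\le4n\sum_im_i^2\le Cnsdk.$$
For a small constant $c_2$, the pairs with $m_{ii'}\le c_2sd/N$ contribute at most half of the first sum. Every other pair has $m_{ii'}\ge\max(1,c_2sd/N)\ge ck$. By the Cauchy–Schwarz inequality, there are at least $cnsd/k$ such pairs.

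For such a pair, $X_i-X_{i'}$ is a constant plus $m_{ii'}$ independent bounded terms, each with variance at least $c$. Its second moment is at least $ck$, and its fourth moment is at most $C$ times the square of its second moment. The Paley–Zygmund inequality gives a constant $\kappa_1>0$ with
$$P(|X_i-X_{i'}|\ge2\kappa_1\sqrt k)\ge c.$$

*Step 3: concentration.* Fix a smooth function $\phi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $(-2,2)$. Define
$$F=\frac1n\sum_{i,i'\in J}\phi\Big(\frac{X_i-X_{i'}}{\kappa_1\sqrt k}\Big).$$
Step 2 gives $\mathbb EF\ge csd/k$. The derivatives $v_i=\partial F/\partial X_i$ sum to zero and satisfy $|v_i|\le C/\sqrt k$. Using Assumption 3(b) for the first bound in the minimum and the in-degree bound for the second,
$$\sum_{j\in S}\Big(\frac{\partial F}{\partial Y_{j,t-1}}\Big)^2=\sum_{j\in S}\Delta_j^2\Big(\sum_{i\in J}a_{ij}v_i\Big)^2\le\frac{C\min(dN,sd^2)}{k}\le\frac{Csd^2}{k^2}.$$

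Let $\Phi$ be the standard normal distribution function. By Assumption 1, the derivative of $Q_{j,t-1}\circ\Phi$ at $z$ is at most $C_0\Phi(-|z|)^{-1/2}\Phi'(z)\le C$. Thus $F$ is a $C\sqrt s\,d/k$-Lipschitz function of independent standard normal variables. Gaussian concentration yields $P(F\le\mathbb EF/2)\le e^{-cs}$.

Finally, $F\le2\#\{i\in J:|X_i|\ge\kappa_1\sqrt k/2\}$ and $n_i\le C_0d$. The lemma follows with $\kappa=\min\{c_0,\kappa_1/(8C_0)\}$. ∎

**Lemma 4.** *If $\omega\ge C$, the following holds with probability at least $1-e^{-c\omega L}$. Whenever $(u,\xi)\in\mathcal U\times\Xi$ satisfies $|u_j+\xi_{h_j}|>\delta/10$ for at least $s$ indices, there are at least $c\Gamma/r$ pairs $(i,t)$ with*
$$\kappa r/2\le|e_{it}|\le\kappa r,\qquad\operatorname{sgn}(e_{it})(D_{it}^u+D_{it}^\xi)\ge2\kappa r.\tag{A.5}$$

*Proof. Step 1: a fixed candidate.* Take $D$ as in Lemma 3. Let $V_t$ count the $i\in\mathcal R$ with $\kappa r/2\le|e_{it}|\le\kappa r$ and $\operatorname{sgn}(e_{it})D_{it}\ge4\kappa r$.

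Since $\kappa r\le c_0\sigma$, (A.1) applies. Given $\mathcal F_{t-1}$, each $i$ with $|D_{it}|\ge4\kappa r$ is counted independently with probability at least $cfr$. With $v=cfs/\sqrt k\le cs$ for a small $c$, Lemma 3 gives
$$\mathbb E(e^{-V_t}\mid\mathcal F_{t-2})\le1-(1-e^{-cs})(1-e^{-v})\le e^{-c'v}.$$
For the last inequality, use $1-e^{-v}\ge v/3$ if $v\le2$, and bound the middle expression by $2e^{-v}$ if $v>2$.

Iterate over even $t$ and note that $fTs/\sqrt k=\Gamma/r$. For some constant $c_3>0$,
$$P\Big(\sum_{t\text{ even}}V_t\le c_3\Gamma/r\Big)\le e^{-c_3\Gamma/r}.\tag{A.6}$$
By (A.4), $\Gamma/r\ge\Gamma/\sigma=s\Lambda\ge c\omega sL$.

*Step 2: a finite family.* Fix a constant $\epsilon_1\le\delta/40$, to be chosen below. Consider all pairs $(\tilde u,\tilde\xi)$ such that:

- $\tilde u\in\epsilon_1\mathbb Z^N$, with $\|\tilde u\|_1\le3C_1s$ and $\|\tilde u\|_\infty\le2C_0+1$;
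- $\tilde\xi$ belongs to a fixed $N^{-2}$-net of $\Xi$ of size at most $N^C$;
- $|\tilde u_j+\tilde\xi_{h_j}|\ge\delta/20$ for at least $s$ indices.

At most $\binom{2N+m}{m}$ vectors in $\mathbb Z^N$ have $\ell_1$-norm at most $m$. Since $sL\ge\log N$, the family has at most $\exp(C_{\epsilon_1}sL)$ members. For large $\omega$, (A.6) and Lemma 2(a) with $\epsilon=\kappa$ show that, with the required probability, every member has $\sum_{t\text{ even}}V_t>c_3\Gamma/r$ and $\max_jB_j(\kappa r)\le CfrdT$. Fix data with these two properties.

*Step 3: rounding.* Given $(u,\xi)$, round each $u_j$ independently to an adjacent multiple $\tilde u_j$ of $\epsilon_1$, with mean $u_j$. Then $\mathbb E\|\tilde u\|_1=\|u\|_1$ and $\operatorname{var}(\tilde u_j)\le\epsilon_1|u_j|$.

Call $(i,t)$ *spoiled* if $|e_{it}|\le\kappa r$ and $|D_{it}^{\tilde u}-D_{it}^u|>\kappa r$. By Chebyshev's inequality, the expected number of spoiled pairs is at most
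$$\frac{C\epsilon_1}{(\kappa rd)^2}\sum_j|u_j|B_j(\kappa r)\le C\epsilon_1\Gamma/r.$$
Choose $\epsilon_1$ so that this is at most $c_3\Gamma/(6r)$. By Markov's inequality, some realization has both $\|\tilde u\|_1\le3C_1s$ and at most $c_3\Gamma/(2r)$ spoiled pairs.

Let $\tilde\xi$ be the net point nearest to $\xi$. Then $(\tilde u,\tilde\xi)$ belongs to the family, and $|D^{\tilde\xi}_{it}-D^\xi_{it}|\le CN^{-2}\le\kappa r$. Every pair that is counted for $(\tilde u,\tilde\xi)$ and is not spoiled satisfies (A.5). There are at least $c_3\Gamma/(2r)$ of them. ∎

*Proof of Proposition 1.* Let $\epsilon\le\kappa/2$ be a constant to be chosen, and put $\beta=\epsilon/d$. For a sufficiently large constant $C_2$, the number $M=C_2\min(1,s/d)$ bounds every $|D_{it}^u|$. It also satisfies $M\ge r$, because $k\le2\min(s,d)$. Put
$$K=1+2M/\beta\le C\min(s,d)/\epsilon.$$

We separate $\xi$ from $u$ by a pointwise inequality. For one observation, write $D=D^u+D^\xi$ and
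$$y=\operatorname{sgn}(e)D-|e|,\qquad v=\operatorname{sgn}(e)D^u+(K-1)|e|.$$
Then
$$R(e,D)-KR(e,D^\xi/K)=y_+-(y-v)_+\ge\min(y_+,v).$$
We always have $v\ge-|D^u|$, and $v\ge M$ when $|e|\ge\beta$. Summing and using (A.2),
$$\begin{aligned}\mathcal E(D)\ge{}&K\mathcal E(D^{\xi/K})-\sum_{i,t}\psi_{it}D_{it}^u-\sum_{i,t}|D_{it}^u|\mathbf 1\{|e_{it}|<\beta\}\\&+\sum_{i,t}\min\{R(e_{it},D_{it}),M\}\mathbf 1\{|e_{it}|\ge\beta\}.\end{aligned}$$

Work on the events of Lemmas 2 and 4, with Lemma 2(a) applied at $\beta$. Since $\xi/K\in\Xi$, the first term is at least $-C\epsilon\Gamma$ by Lemma 2(c). The second is at least $-C\epsilon\Gamma$ by Lemma 2(b). The third is at least
$$-(C/d)\|u\|_1\max_jB_j(\beta)\ge-C\epsilon\Gamma.$$
Every pair satisfying (A.5) has $|e_{it}|\ge\beta$ and contributes at least $\kappa r$ to the fourth term. By Lemma 4, that term is at least $c\Gamma$, with $c$ independent of $\epsilon$.

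Thus $\mathcal E(D)\ge(c-C\epsilon)\Gamma$. Choose $\epsilon$ so that this is positive, and then take $\omega$ large enough for Lemma 2. ∎

### A.4 Completion of the Proof

By (A.4), $T\ge\omega\log N$, so Lemma 1 applies. The failure probabilities in Proposition 1, summed over all powers of two $s\le N$, total at most $Ce^{-c\omega}$. For large $\omega$, all these conclusions therefore hold together with probability at least $1-e^{-c'\omega}$. On this event we show by induction that the round indexed by $s$ ends with fewer than $s$ wrong labels, up to a permutation.

*Feasibility.* In Step II the truth is feasible. Every feasible point lies in $\mathcal K_s$, because $\|b\|_1\le C_0N\le C_1s$.

In Step III the previous labels have fewer than $2s$ errors. Each contributes at most $2C_0$ to the constraint, so the truth is feasible. After aligning the labels, every feasible point satisfies $\sum_j|b_j-\vartheta_{h_j}|\le8C_0s$, and hence lies in $\mathcal K_s$.

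Call $j$ *good* if $|\hat b_j-b_j^0|\le\delta/10$, where $\hat b$ is the minimizer. In both steps, Proposition 1 shows that fewer than $s$ indices are not good.

*Clustering.* Since $s\le N/(2C_0)$, every column group has more than $s$ good indices. Taking one good coordinate from each group as a center covers all good indices. The optimal centers therefore leave fewer than $s$ indices uncovered, and so cover a good index in every group.

It follows that each $\theta_{gh}(\tau)$ has a center within $3\delta/10$. These $H$ centers are distinct by Assumption 2(b). A good coordinate is within $4\delta/10$ of its own group's center and at least $6\delta/10$ from the others, so it is labeled correctly.

This completes the induction. At $s=1$ no errors remain. ∎

## Appendix B: Proof of Theorem 2

Let $Z$ have density $f_0(z)\propto(1-z^2)^{\alpha-1}$ on $(-1,1)$ and quantile function $Q_Z$. Put $Z_{it}=Q_Z(U_{it})$ and $\mathbf y_0=0$. Use the coefficients
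$$\mu_g=Q_Z,\qquad\nu_g=g\delta,\qquad\gamma_g=0,\qquad\theta_{gh}=h\delta,$$
where $\delta(G+C_0H)\le1/2$. The covariates have any fixed admissible law and carry no information. In both constructions below, $|Y_{it}|\le2$ and Assumption 1 holds for sufficiently large $C_0$. We take $C_0\ge2H$.

### B.1 Proof of Part (a)

Draw the $h_j$ independently and uniformly from $[H]$, and let
$$Y_{it}=\nu_{g_i}Y_{i,t-1}+X_{it}+Z_{it},\qquad X_{it}=\delta\sum_jw_{ij}h_jY_{j,t-1}.$$
This location model satisfies (2.2) at every level.

The matrix $(w_{ij})$ has row sums one and column sums at most $C_0^2$, so its operator norm is at most $C_0$. The transition matrix therefore has norm at most $1/2$. Given the labels, $X_{it}$ is a linear combination of independent, centered, bounded innovations, and its squared coefficients sum to at most $C/d$. Hoeffding's inequality gives $\mathbb EX_{it}^6\le Cd^{-3}$.

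Put $\sigma=d^{-1/2}$. We construct a density $q$ such that, for every $x\in\mathbb R$,
$$\mathrm{KL}(f_x\,\|\,q)\le C\sigma^\alpha(1+x^6/\sigma^6),\qquad f_x(z)=f_0(z-x).\tag{B.1}$$
Let $D(z)=\big||z|-1\big|$, and define
$$q_1(z)=\sigma^{\alpha-1}\{1+D(z)/\sigma\}^{-2},\qquad\tilde q=f_0+q_1,\qquad q=\tilde q\Big/\!\int\tilde q.$$
Two applications of $\log v\le v-1$ give
$$\mathrm{KL}(f_x\,\|\,q)\le\int\frac{(f_x-\tilde q)^2}{\tilde q}\le2\int\frac{(f_x-f_0)^2}{\tilde q}+2\int q_1,$$
and $\int q_1\le4\sigma^\alpha$. To bound the remaining integral, put $m=\max(|x|,\sigma)$ and split the line into three regions.

- Where $D(z)\le2m$, both densities are at most $Cm^{\alpha-1}$, and $\tilde q\ge\sigma^{\alpha+1}/(9m^2)$. This region contributes at most $C\sigma^\alpha(m/\sigma)^{2\alpha+1}$.
- Where $D(z)>2m$ and $|z|>1$, both densities vanish.
- Where $D(z)>2m$ and $|z|<1$, we have $|f_x-f_0|\le CmD^{\alpha-2}$ and $\tilde q\ge cD^{\alpha-1}$. This region contributes at most $Cm^2\int_{2m}^\infty v^{\alpha-3}\,dv\le Cm^\alpha$.

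This proves (B.1).

Now compare the data with the process in which the variables $Y_{it}-\nu_{g_i}Y_{i,t-1}$ are i.i.d. with density $q$. This process does not depend on the column labels. By the chain rule and (B.1), the mutual information $\mathcal I$ between the labels and the data satisfies
$$\mathcal I\le\sum_{i=1}^N\sum_{t=1}^T\mathbb E\,\mathrm{KL}(f_{X_{it}}\,\|\,q)\le CNTd^{-\alpha/2}.$$

If the data and labels were independent, the number of agreements under each permutation would be Binomial$(N,1/H)$. Under that product law,
$$\mathbb E\exp\{\lambda N(1-\hat\varrho-1/H)\}\le H!\,e^{\lambda^2N/8},\qquad\lambda>0.$$
The Donsker–Varadhan inequality, optimized over $\lambda$, gives under the actual law
$$1-\frac1H-\mathbb E\hat\varrho\le\Big(\frac{\mathcal I+\log H!}{2N}\Big)^{1/2}\le C\Big(\frac T{d^{\alpha/2}}\Big)^{1/2}.$$
The random labels violate Assumption 2(c) with probability at most $He^{-cN}$, which can be absorbed into the right side. This proves (a). ∎

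### B.2 Proof of Part (b)

If $d^{\alpha/2}\ge T^*/2$, the claim follows from part (a), since $P(\hat\varrho>0)\ge\mathbb E\hat\varrho$ and $H\ge2$.

Otherwise, put $\sigma_0=\tau_0^{1/\alpha}$. Then $T^*\le2\sigma_0^{2-\alpha}d\log N$, and Assumption 3(c) implies $\sigma_0\ge1/d$. Define
$$\sigma=1+Q_Z(\tau_0),\qquad\phi(z)=\min\{1,(1-|z|)/\sigma\}.$$
We have $c\sigma_0\le\sigma\le C\sigma_0$, with constants depending only on $\alpha$.

Fix labels $h^0$ with group sizes as equal as possible, and let $P_0$ be the corresponding location model from Section B.1. Write $m_{it}$ for its conditional mean, viewed as a function of $\mathbf y_{t-1}$. For each $j$, obtain $h^{(j)}$ by moving node $j$ to an adjacent label. Let $P_j$ be the law of
$$Y_{it}=m_{it}+Z_{it}+\phi(Z_{it})X_{it},\qquad X_{it}=\delta(h_j^{(j)}-h_j^0)w_{ij}Y_{j,t-1}.$$

For small $\delta$, we have $|X_{it}|\le2\delta C_0/d\le\sigma/4$. The map $z\mapsto z+\phi(z)X_{it}$ is then an increasing bijection of $[-1,1]$ with slope in $[3/4,5/4]$. Moreover, $\phi(Q_Z(\tau))=1$ for $\tau\in[\tau_0,1-\tau_0]$. Hence $P_j$ belongs to $\mathcal P(\tau_0)$, with column memberships $h^{(j)}$.

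By a change of variables, the conditional divergence from $P_0$ for one observation with $X_{it}=x$ is
$$\mathbb E\big[\log f_0(Z)-\log f_0\{Z+x\phi(Z)\}-\log\{1+x\phi'(Z)\}\big].$$
In the Taylor expansion in $x$, the linear term is a bounded odd function of $Z$, so its mean is zero. We also have $|(\log f_0)''(z)|\le C(1-|z|)^{-2}$ and $|x\phi(z)|\le(1-|z|)/4$. The divergence is therefore at most
$$Cx^2\,\mathbb E\big[\max(1-|Z|,\sigma)^{-2}\big]\le Cx^2\sigma^{\alpha-2}.$$
Only the followers of $j$ contribute, so
$$\mathrm{KL}(P_j\,\|\,P_0)\le\frac{CT}{d\sigma_0^{2-\alpha}}\le C\,\frac{T}{T^*}\log N.$$

The labelings $h^{(1)},\dots,h^{(N)}$ define distinct partitions. By Fano's inequality, the average probability of exact recovery under $P_1,\dots,P_N$ is at most $CT/T^*+\log2/\log N$. This is below $2/3$ when $T\le cT^*$. ∎

## References

Andreou, P., Baek, C., and Pipiras, V. (2027), "Homogeneity fusion for sparse grouped network VAR models," arXiv:2612.49976.

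Chernozhukov, V. (2005), "Extremal quantile regression," *The Annals of Statistics*, 33, 806–839.

Feigin, P. D. and Resnick, S. I. (1994), "Limit distributions for linear programming time series estimators," *Stochastic Processes and their Applications*, 51, 135–165.

Ibragimov, I. A. and Has'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory*, Springer.

Knight, K. (1998), "Limiting distributions for $L_1$ regression estimators under general conditions," *The Annals of Statistics*, 26, 755–770.

Koenker, R. and Xiao, Z. (2006), "Quantile autoregression," *Journal of the American Statistical Association*, 101, 980–990.

Lei, J. and Rinaldo, A. (2015), "Consistency of spectral clustering in stochastic block models," *The Annals of Statistics*, 43, 215–237.

Liu, W., Xu, G., Fan, J., and Zhu, X. (2024), "Two-way homogeneity pursuit for quantile network vector autoregression," arXiv:2404.18732.

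Mendelson, S. (2015), "Learning without concentration," *Journal of the ACM*, 62, Article 21.

Pisier, G. (1981), "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

Smith, R. L. (1994), "Nonregular regression," *Biometrika*, 81, 173–183.

Yi, Y. and Neykov, M. (2024), "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, 30; arXiv:2108.07630.

Zhang, Y., Wang, H. J., and Zhu, Z. (2019), "Quantile-regression-based clustering for panel data," *Journal of Econometrics*, 213, 54–67.

Zhu, X., Wang, W., Wang, H., and Härdle, W. K. (2019), "Network quantile autoregression," *Journal of Econometrics*, 212, 345–358.

Zhu, X., Xu, G., and Fan, J. (2025), "Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes," *Journal of Econometrics*; arXiv:2209.12229.
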